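# STOCHASTIC OPTIMIZATION OF MONOTONE QUASI-CONVEX RANKING OBJECTIVES WITH NEARLY MINIMAX GUARANTEES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AUC risk, its partial and top-weighted variants, and risk measures all depend nonlinearly on the sampling distribution. Sharp rates for their stochastic optimization have been derived one objective at a time. In this paper, we treat every monotone, quasi-convex and lower semicontinuous functional of the class-conditional score distributions. The data are i.i.d., the number of classes is fixed, and the scalar score is bounded, convex and Lipschitz in a $d$-dimensional parameter. We show that the best dimension-free guarantee from $T$ examples is the largest value of the objective on an $L^2\cap L^\infty$ neighborhood of its optimal sublevel set. For each individual objective, our upper and lower bounds differ only by a factor $\mathcal O(\log T)$ in the radius of this neighborhood. The upper bound comes from a one-pass algorithm for a convex-concave min-max formulation involving one example at a time. It needs $\mathcal O(d+\sqrt T)$ memory and accesses the objective through projections in $\mathcal O(\sqrt T)$ variables. An unknown optimal value costs a further logarithmic factor. In particular, we obtain the dimension-free minimax rates, up to logarithms, for two-way partial AUC and the $p$-norm push with the hinge loss, and for every spectral risk.

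*Key words and phrases.* Stochastic optimization, AUC maximization, law-invariant objective, Lorenz curve, minimax rate.

## 1. Introduction

Ranking quality is commonly measured by the area under the ROC curve (AUC), or by variants such as partial AUC which stress one part of the curve [19]. None of these criteria is an average over individual examples. Stochastic gradient descent (SGD) therefore does not apply to them directly.

For the least square loss, Ying, Wen and Lyu [22] removed this obstacle by a convex-concave min-max formulation involving a single example. Yang, Shen, Ying and Yuan [21] extended the approach to general convex losses by means of Bernstein polynomials. Their formulation is non-convex, and their final rate is $\mathcal O(1/\sqrt{\log T})$. They asked for other decompositions and for a faster rate. For pairwise losses, the rate $\mathcal O(1/\sqrt T)$ was later obtained by pairing each example with its predecessor [20].

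Pairing works because the AUC risk is a polynomial of degree two in the distribution. Partial AUC, the $p$-norm push [16] and most risk measures are not polynomials of any degree. For several such objectives, large mini-batches give the rate $T^{-1/4}$ up to logarithms [7]. Other methods keep an auxiliary variable for each positive training example [23]. Nearly optimal rates are known for particular objectives, notably the conditional value-at-risk and the $\chi^2$-penalized risk [11]. For broader families, empirical risk minimization has been analyzed by uniform convergence [1, 4, 10]. That route cannot give dimension-free bounds for general convex scores, even when the objective is the mean [5]. To our knowledge, the optimal rate for a general objective has not been identified, with or without a restriction on memory.

In this paper, we identify it and attain it in one pass. Let $\rho$ be a monotone, quasi-convex and lower semicontinuous functional of the score distributions of a fixed number of classes. Suppose that the scores are convex in the parameter and normalized as in Section 2, and that the optimal value is at most $r$. We prove that the best value which can be guaranteed in every dimension from $T$ i.i.d. examples lies between the values of

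$$\sup\big\{\rho(X+V):\ 0\le X\le 1,\ \rho(X)\le r,\ \ 0\le V\le\lambda,\ \|V\|_{L^2}\le\lambda/\sqrt T\big\}$$

at $\lambda=1/12$ and at $\lambda=\mathcal O(\log T)$ (Theorem 3.4). The lower bound holds for learners with unlimited time and memory. The upper bound is attained by an SGD-type algorithm which stores no examples. Finding the rate for a new objective is thus reduced to a deterministic calculation. Section 4 shows that this one formula produces the dependence on class imbalance, fast rates near zero risk, and rates slower than $T^{-1/2}$.

Several ingredients are classical. The description of law-invariant functionals by Lorenz curves goes back to [9, 17], and the variational formula for these curves to [14, 15]. The latter was applied to AUC in [12]. Lorenz curves appear as constraints in [3], and stochastic methods for dominance constraints are studied in [2]. Our updates are those of stochastic mirror descent [13], with monotone vectors represented as in [8]. The main step of our analysis is a comparison with thresholds which are deliberately shifted away from their optimal values. On a quadratic grid of quantile levels, this shift cancels the gradient variance at all levels at once. The resulting error has the same size as the error forced by the lower bound.

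## 2. General ranking objectives and min-max reformulation

Let $z=(x,y)$ be drawn from an unknown distribution $\mathcal P$. The label $y$ belongs to a set $\mathcal Y$ of $K\ge1$ classes, with $p_c=\Pr(y=c)>0$. Denote by $\mathcal S$ the set of tuples $X=(X_c)_{c\in\mathcal Y}$ of bounded nonnegative measurable functions on $(0,1)$. We regard each $X_c$ as a random variable under Lebesgue measure, and write $X_c^\downarrow$ for its nonincreasing rearrangement. The constant tuples are denoted by $\mathbf 0$ and $\mathbf 1$. Define

$$\|X\|^2=\sum_c p_c\int_0^1X_c^2,\qquad \|X\|_T=\max\big\{\max_c\|X_c\|_\infty,\ \sqrt T\,\|X\|\big\}.$$

Throughout the paper, an *objective* is a map $\rho:\mathcal S\to\mathbb R$ with the following properties.

* It is *law-invariant*: $\rho(X)$ depends only on the distributions of the individual $X_c$.
* It is *monotone*: $X\le X'$ implies $\rho(X)\le\rho(X')$.
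* It is *quasi-convex and lower semicontinuous*: each set $\{\rho\le r\}$ is convex and is closed under $L^2$ limits of uniformly bounded sequences.

The parameter $\mathbf w$ ranges over a closed convex set $W\subset\mathbb R^d$ and assigns the score $f(\mathbf w;z)$ to the example $z$. Smaller scores are better. Let $X^{\mathbf w}_c$ be the nonincreasing function on $(0,1)$ which is distributed as $f(\mathbf w;z)$ given $y=c$. We consider

$$g^*=\min_{\mathbf w\in W}\big\{g(\mathbf w):=\rho(X^{\mathbf w})\big\}.\tag{2.1}$$

We call the problem $(W,f,\mathcal P)$ *admissible* if

* the diameter of $W$ is at most $1$;
* $f(\cdot\,;z)$ is nonnegative and convex, with subgradients $\nabla f$ of norm at most $1$;
* $g$ has a minimizer $\mathbf w^*$ with $f(\mathbf w^*;z)\le1$ almost surely.

All scores then lie in $[0,2]$ almost surely. Bounded convex Lipschitz scores on a compact convex domain can always be shifted and rescaled to this form.

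To recover the setting of [21], let $\mathcal Y=\{\pm1\}$, $\|x\|\le D$, $\|\mathbf w\|\le R$ and $L=2RD$. Put $f(\mathbf w;z)=\frac12-y\,\mathbf w^\top x/L$, which is admissible in the variable $\mathbf w/(2R)$. For a nonnegative, nonincreasing convex loss $\ell$, let $h(s)=\ell(L(1-s))$. Then

$$\mathbb E\big[\ell(\mathbf w^\top x-\mathbf w^\top x')\,\big|\,y=1,y'=-1\big]=\int_0^1\!\!\int_0^1h\big(X_+^{\mathbf w}(u)+X_-^{\mathbf w}(u')\big)\,du\,du',\tag{2.2}$$

and the right-hand side is an objective in the above sense.

Our results are expressed, for $r\ge\rho(\mathbf 0)$, through

$$\omega_T(r,\lambda)=\sup\big\{\rho(X+V):\ X,V\in\mathcal S,\ X\le\mathbf 1,\ \rho(X)\le r,\ \|V\|_T\le\lambda\big\}.\tag{2.3}$$

**Motivation for using Lorenz curves.** A general objective has no loss function which could be expanded in polynomials. One can still evaluate it on a batch of $n$ examples. In expectation this gives its Bernstein polynomial as a function of the distribution, which preserves convexity in $\mathbf w$. However, for nonsmooth objectives the error is typically $n^{-1/2}$, and only $T/n$ steps remain. We therefore leave $\rho$ unchanged and introduce a target $\mathbf q$ for the score distributions. The actual scores are tied to this target through the Lorenz curve

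$$\mathcal L(X_c;u):=\int_0^uX_c^\downarrow=\min_{a\in\mathbb R}\Big\{ua+\int_0^1(X_c-a)_+\Big\},\qquad 0<u\le1.\tag{2.4}$$

The identity [14, 15] follows from $X_c^\downarrow\le a+(X_c^\downarrow-a)_+$. The minimum is attained at $a=X_c^\downarrow(u)$, with the convention $X_c^\downarrow(1)=0$. We use the following version of a classical fact (see the proof in Part A of the Appendix).

**Lemma 2.1.** *If $X,Y\in\mathcal S$ satisfy $\mathcal L(X_c;u)\le\mathcal L(Y_c;u)$ for all $c$ and $u$, then $\rho(X)\le\rho(Y)$.*

### 2.1. Min-max formulation

Fix a level $r\ge\rho(\mathbf 0)$ and positive integers $m_c$, and let $m=\sum_cm_c$. An index $i$ always denotes a pair $(c,k)$ with $1\le k\le m_c$. The grid points are

$$u_i=u_{c,k}=(k/m_c)^2,\qquad u_{c,0}=0.$$

We use two auxiliary variables. The *thresholds* $\mathbf a$ range over the set $\mathcal A$ of vectors in $[0,2]^m$ which are nonincreasing in $k$ for each $c$. The *target* $\mathbf q$ ranges over the set $\mathcal Q_r$ of tuples with $\rho(\mathbf q)\le r$ whose components are nonincreasing, $[0,1]$-valued and constant between consecutive grid points. This is a compact convex set of dimension at most $m$, and it contains $\mathbf 0$. We equip it with the Euclidean norm $|\mathbf q|^2=\sum_c\int q_c^2$.

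For $\mathbf v=(\mathbf w,\mathbf a,\mathbf q)\in\Omega_r:=W\times\mathcal A\times\mathcal Q_r$, define

$$F_i(\mathbf v;z)=\frac{\mathbb I_{[y=c]}}{k}\Big\{u_ia_i+\big(f(\mathbf w;z)-a_i\big)_+-\int_0^{u_i}q_c\Big\},\qquad \phi_i(\mathbf v)=\mathbb E_z[F_i(\mathbf v;z)].$$

Each $F_i$ is jointly convex in $\mathbf v$. With $\Delta$ the probability simplex in $\mathbb R^m$, we obtain the convex-concave problem

$$\min_{\mathbf v\in\Omega_r}\ \max_{\boldsymbol\alpha\in\Delta}\ \mathbb E_z\big[\langle\boldsymbol\alpha,F(\mathbf v;z)\rangle\big].\tag{2.5}$$

**Theorem 2.2.** *For an admissible problem, the following statements hold.*

*(i) If $g^*\le r$, then there is $\mathbf v^*=(\mathbf w^*,\mathbf a^*,\mathbf q^*)\in\Omega_r$ with $\mathbf a^*\in[0,1]^m$ and $\phi_i(\mathbf v^*)=0$ for all $i$.*

*(ii) If $\mathbf v=(\mathbf w,\mathbf a,\mathbf q)\in\Omega_r$ satisfies $\max_i\phi_i(\mathbf v)\le\varepsilon$ with $\varepsilon\ge0$, then $g(\mathbf w)\le\rho(\mathbf q+V)$, where*

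$$V_c(u)=\min\Big\{2,\frac{b_c}{\sqrt u}\Big\},\qquad b_c=\frac{\varepsilon m_c}{p_c}+\frac4{m_c}.\tag{2.6}$$

*Proof.* (i) Let $a_i^*=X_c^{\mathbf w^*}(u_i)$, and obtain $q_c^*$ by averaging $X_c^{\mathbf w^*}$ over each grid interval. The Lorenz curve of $q_c^*$ is the piecewise linear interpolant of the concave function $\mathcal L(X_c^{\mathbf w^*};\cdot)$, so it lies below that function. Lemma 2.1 gives $\rho(\mathbf q^*)\le g^*\le r$. The two curves agree at the grid points, and hence (2.4) gives $\phi_i(\mathbf v^*)=0$.

(ii) Fix $c$ and let $\psi(u)=\mathcal L(X_c^{\mathbf w};u)-\mathcal L(q_c;u)$, with $\psi(0)=0$. By (2.4), we have $\psi(u_{c,k})\le\varepsilon k/p_c$. Moreover, $\psi'\le2$ almost everywhere. If $u_{c,k-1}<u\le u_{c,k}$, then $k-1\le m_c\sqrt u$ and $u-u_{c,k-1}\le2\sqrt u/m_c$. Consequently,

$$\psi(u)\le\frac{\varepsilon(k-1)}{p_c}+2(u-u_{c,k-1})\le b_c\sqrt u .$$

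Since also $\psi(u)\le2u$, we get $\psi(u)\le uV_c(u)\le\int_0^uV_c$. Both $q_c$ and $V_c$ are nonincreasing, so this says that $\mathcal L(X_c^{\mathbf w};u)\le\mathcal L(q_c+V_c;u)$. Lemma 2.1 completes the proof. □

**Properties of the min-max formulation.** For given $\mathbf v$ and $z$, put

$$I_i=\mathbb I_{[y=c]},\qquad J_i=\mathbb I_{[y=c,\ f(\mathbf w;z)>a_i]},\qquad U_i=\frac{I_iu_i}{k^2}=\frac{I_i}{m_c^2},\qquad E_i=\frac{J_i}{k^2}.$$

A subgradient of $F_i$ with respect to $(\mathbf w,\mathbf a,\mathbf q)$ has the components

$$\partial_{\mathbf w}F_i=\frac{J_i}{k}\nabla f(\mathbf w;z),\qquad \partial_{a_i}F_i=\frac{I_iu_i-J_i}{k},\qquad \partial_{q_c}F_i=-\frac{I_i}{k}\,\mathbb I_{(0,u_i)},\tag{2.7}$$

and its remaining components are zero.

**Proposition 1.** *For an admissible problem and $\mathbf v\in\Omega_r$, we have almost surely $-1\le F_i\le2$ and*

$$\|\partial_{\mathbf w}F_i\|^2\le E_i,\qquad|\partial_{\mathbf q}F_i|^2=U_i,\qquad(\partial_{a_i}F_i)^2\le U_i+E_i,\qquad F_i^2\le8(U_i+E_i),\tag{2.8}$$

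$$F_i^2\le\tfrac2kF_i+3U_i.\tag{2.9}$$

*Proof.* The bounds on the subgradient follow from (2.7). Write $kF_i=I_i(A-B)$, where $A=u_ia_i+(f-a_i)_+$ and $B=\int_0^{u_i}q_c\in[0,u_i]$. We have $0\le A\le\max\{a_i,f\}\le2$, which gives the range of $F_i$. When $I_i=1$, we also have $|A-B|\le2u_i+2J_i$, which gives the last bound in (2.8). Finally,

$$(A-B)^2\le A^2+B^2\le2A+u_i\le2(A-B)+3u_i,$$

which is (2.9). □

## 3. Algorithm and convergence analysis

Fix the number of examples $T\ge1$ and a confidence parameter $\delta\in(0,1)$. Let

$$\Lambda=2K\log(12T/\delta),\qquad \mu_c=p_cT/\Lambda,$$

and choose the grid sizes such that

$$\mu_c\le m_c^2\le16(\mu_c+1).\tag{3.1}$$

If the class proportions are known, one may take $m_c=\lceil\sqrt{\mu_c}\rceil$. Otherwise, it suffices to count the labels of $T$ preliminary examples (see Part C of the Appendix). Our method for (2.5) is given in Algorithm 1.

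---

**Algorithm 1** Stochastic Lorenz Optimization (SLO)

1. **Input:** a level $r\ge\rho(\mathbf 0)$, the numbers $T$ and $\Lambda$, and the grid sizes $m_c$.
2. Set $\eta=1/11$ and $\mathbf q_1=\mathbf 0$, and pick $\mathbf w_1\in W$. Let $\boldsymbol\alpha_1\in\Delta$ be uniform. For each $c$, let $\nu_{1,c}$ be the uniform distribution on $\{0,\dots,m_c\}$.
3. **For** $t=1$ **to** $T$:
   * Set $a_{t,(c,k)}=2\sum_{j\ge k}\nu_{t,c,j}$ and $\mathbf v_t=(\mathbf w_t,\mathbf a_t,\mathbf q_t)$.
   * Receive $z_t$ and compute $\mathbf G_t=(G_t^{\mathbf w},G_t^{\mathbf a},G_t^{\mathbf q})=\sum_i\alpha_{t,i}\,\partial F_i(\mathbf v_t;z_t)$ from (2.7).
   * Update

$$\mathbf w_{t+1}=\mathbf{Proj}_W(\mathbf w_t-\eta G_t^{\mathbf w}),\qquad \mathbf q_{t+1}=\mathbf{Proj}_{\mathcal Q_r}(\mathbf q_t-\eta G_t^{\mathbf q}),$$

$$\nu_{t+1,c,j}\propto\nu_{t,c,j}\exp\Big(-2\eta\sum_{k\le j}G^{\mathbf a}_{t,(c,k)}\Big),\qquad \alpha_{t+1,i}\propto\alpha_{t,i}\exp\big(\eta F_i(\mathbf v_t;z_t)\big).$$

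4. **Output:** $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$. The run is *accepted* if $\max_i\sum_{t=1}^TF_i(\mathbf v_t;z_t)\le21\Lambda$.

---

The state of SLO consists of $\mathcal O(d+m)$ numbers, and (3.1) gives $m=\mathcal O(\sqrt T+K)$. An iteration needs one score and its subgradient, the two projections, and $\mathcal O(d+m)$ further operations. The objective enters only through the projection onto $\mathcal Q_r$, a convex program in $m$ variables which does not involve $d$. Proposition 2 below avoids this program for convex Lipschitz objectives. Unlike the method of [21], SLO has no proximal parameter, and its stepsize is an absolute constant.

**Theorem 3.1.** *Let $\rho$ be an objective. Run Algorithm 1 on i.i.d. examples from an admissible problem, with grid sizes satisfying (3.1). With probability at least $1-\delta$, both of the following hold.*

*(i) If $g^*\le r$, then the run is accepted.*

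*(ii) If the run is accepted, then $g(\bar{\mathbf w})\le\omega_T(r,300\Lambda)$.*

We need two standard lemmas, whose proofs are recalled in Part B of the Appendix. Below, $\mathbb E_t$ is the expectation conditional on $z_1,\dots,z_{t-1}$.

**Lemma 3.2.** *(a) Let $\xi_{t+1}=\mathbf{Proj}_{C}(\xi_t-\eta G_t)$ for a closed convex set $C$. For every $\xi\in C$,*

$$\sum_t\langle G_t,\xi_t-\xi\rangle\le\frac{\|\xi_1-\xi\|^2}{2\eta}+\frac\eta2\sum_t\|G_t\|^2.$$

*(b) Let $\xi_1$ be uniform on $n$ points and $\xi_{t+1,j}\propto\xi_{t,j}e^{-\eta G_{t,j}}$. For every probability vector $\xi$,*

$$\sum_t\langle G_t,\xi_t-\xi\rangle\le\frac{\log n}{\eta}+\frac\eta2\sum_t\|G_t\|_\infty^2.$$

*If $\eta\|G_t\|_\infty\le1$ for all $t$, the last term may be replaced by $\eta\sum_t\sum_j\xi_{t,j}G_{t,j}^2$.*

**Lemma 3.3.** *Let $Y_t$ be a function of $z_1,\dots,z_t$ with $|Y_t|\le4$. With probability at least $1-e^{-\Lambda}$,*

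$$\sum_tY_t\le\sum_t\big(\mathbb E_tY_t+\tfrac14\mathbb E_tY_t^2\big)+4\Lambda.$$

*Proof of Theorem 3.1.* Write $F_t,U_t,E_t$ for the vectors $F,U,E$ evaluated at $(\mathbf v_t;z_t)$. By (3.1), we have $m_c+1\le7T$. Since $m+1\le\prod_c(m_c+1)$, it follows that

$$\frac{1+K}2+\sum_c\log(m_c+1)+\log(m+1)\le K+2\sum_c\log(m_c+1)\le\Lambda,\tag{3.2}$$

and that $(m+1)e^{-\Lambda}\le\delta$. We will apply Lemma 3.3 at most $m+1$ times. We also note that

$$\mathbb E_tU_{t,i}=p_c/m_c^2\le\Lambda/T.\tag{3.3}$$

No such bound is available for $E_{t,i}$, since the current thresholds may be far from the quantiles of the current scores. The first step removes these terms.

*Step 1: cancelling the variance.* Assume that $g^*\le r$. Take $\mathbf v^*$ from Theorem 2.2(i), and put $F_t^*=F(\mathbf v^*;z_t)$. Define the shifted point

$$\mathbf v^\circ=(\mathbf w^*,\mathbf a^\circ,\mathbf q^*),\qquad a_i^\circ=a_i^*+1/k.$$

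Then $\mathbf a^\circ\in\mathcal A$, so $a^\circ_{(c,k)}=2\sum_{j\ge k}\nu^\circ_{c,j}$ for some probability vectors $\nu_c^\circ$. By convexity and (2.7),

$$\langle\boldsymbol\alpha_t,F_t-F_t^*\rangle\le\langle\mathbf G_t,\mathbf v_t-\mathbf v^*\rangle=\langle\mathbf G_t,\mathbf v_t-\mathbf v^\circ\rangle+\langle\boldsymbol\alpha_t,U_t-E_t\rangle.\tag{3.4}$$

Let $G^\nu_{t,c,j}=2\sum_{k\le j}G^{\mathbf a}_{t,(c,k)}$. This vanishes unless $c=y_t$, and

$$\langle G_t^{\mathbf a},\mathbf a_t-\mathbf a^\circ\rangle=\sum_c\langle G^\nu_{t,c},\nu_{t,c}-\nu_c^\circ\rangle.$$

Jensen's inequality and (2.8) give

$$\|G_t^{\mathbf w}\|^2+|G_t^{\mathbf q}|^2\le\langle\boldsymbol\alpha_t,U_t+E_t\rangle,\qquad \sum_c\|G^\nu_{t,c}\|_\infty^2\le4\langle\boldsymbol\alpha_t,U_t+E_t\rangle.$$

The sets $W$ and $\mathcal Q_r$ have diameters at most $1$ and $\sqrt K$. We apply Lemma 3.2(a) to $\mathbf w$ and $\mathbf q$, and Lemma 3.2(b) to each $\nu_c$. This yields

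$$\sum_t\langle\mathbf G_t,\mathbf v_t-\mathbf v^\circ\rangle\le\frac1\eta\Big(\frac{1+K}2+\sum_c\log(m_c+1)\Big)+\frac{5\eta}2\sum_t\langle\boldsymbol\alpha_t,U_t+E_t\rangle.\tag{3.5}$$

For the dual variable, we use the second form of Lemma 3.2(b) with the vectors $-F_t$. By (2.8), for every $i$,

$$\sum_tF_{t,i}\le\sum_t\langle\boldsymbol\alpha_t,F_t\rangle+\frac{\log m}\eta+8\eta\sum_t\langle\boldsymbol\alpha_t,U_t+E_t\rangle.\tag{3.6}$$

Since $(\frac52+8)\eta\le1$, the negative term in (3.4) absorbs every occurrence of $E_t$ in (3.5) and (3.6). Together with (3.2), we obtain

$$\max_i\sum_tF_{t,i}\le11\Lambda+\sum_tY_t,\qquad Y_t:=\langle\boldsymbol\alpha_t,F_t^*+2U_t\rangle.\tag{3.7}$$

*Step 2: proof of (i).* We have $|Y_t|\le4$ and $\mathbb E_tF^*_{t,i}=0$. By (2.9) and (3.3), $\mathbb E_t(F_{t,i}^*)^2\le3\Lambda/T$. As $U_{t,i}^2\le U_{t,i}$, it follows that

$$\mathbb E_tY_t\le2\Lambda/T,\qquad \mathbb E_tY_t^2\le(2\cdot3+8)\Lambda/T=14\Lambda/T.$$

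Lemma 3.3 gives $\sum_tY_t\le10\Lambda$, except with probability $e^{-\Lambda}$. By (3.7), the run is then accepted.

*Step 3: from acceptance to the population constraints.* We no longer assume that $g^*\le r$. Let $S_i=\sum_t\mathbb E_tF_{t,i}=\sum_t\phi_i(\mathbf v_t)$. Apply Lemma 3.3 to $-F_{t,i}$, and use (2.9) and (3.3). Except with probability $me^{-\Lambda}$, we have for all $i$ that

$$-\sum_tF_{t,i}\le-S_i+\frac14\Big(\frac2kS_i+3\Lambda\Big)+4\Lambda.$$

If the run is accepted, then $(1-\frac1{2k})S_i\le26\Lambda$, and hence $S_i\le52\Lambda$. By convexity, the average $\bar{\mathbf v}=(\bar{\mathbf w},\bar{\mathbf a},\bar{\mathbf q})\in\Omega_r$ of the iterates satisfies $\max_i\phi_i(\bar{\mathbf v})\le52\Lambda/T$. Theorem 2.2(ii) now gives $g(\bar{\mathbf w})\le\rho(\bar{\mathbf q}+V)$, where $V$ is defined by (2.6) with $b_c=52m_c/\mu_c+4/m_c$.

*Step 4: the size of $V$.* Splitting the integral at $u=1/m_c^2$ and using $b_c\ge4/m_c$, we get

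$$\int_0^1V_c^2\le\min\big\{4,\ b_c^2(1+2\log m_c)\big\}.$$

If $\mu_c\le1$, then $4p_c\le4\Lambda/T$. If $\mu_c>1$, then (3.1) gives $b_c\le300/\sqrt{\mu_c}$, so that $p_cb_c^2\le300^2\Lambda/T$. Therefore, by (3.2),

$$\|V\|^2\le\frac{300^2\Lambda}{T}\sum_c(1+2\log m_c)\le\frac{(300\Lambda)^2}{T}.$$

Since $V\le2$, we have $\|V\|_T\le300\Lambda$. Finally, $\bar{\mathbf q}\le\mathbf 1$ and $\rho(\bar{\mathbf q})\le r$, which proves (ii). □

We next show that $\omega_T$ also limits every other method. Fix $\rho$ and the class proportions. A *learner* is any randomized rule which is given $W$, $f$ and $T$ i.i.d. examples, and returns $\hat{\mathbf w}\in W$. It *guarantees $v$ at level $r$* if $\Pr(g(\hat{\mathbf w})\le v)\ge3/4$ on every admissible problem with $g^*\le r$, in every dimension. Let $\mathfrak M_T(r)$ be the infimum of the values which can be guaranteed.

**Theorem 3.4.** *For every objective $\rho$, all class proportions, every $r\ge\rho(\mathbf 0)$ and every $T\ge1$,*

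$$\omega_T\big(r,\tfrac1{12}\big)\ \le\ \mathfrak M_T(r)\ \le\ \omega_T\big(r,\,600K\log(48T)\big).$$

*More precisely, let $X,V\in\mathcal S$ satisfy $X\le\mathbf 1$ and $\|V\|_T\le\frac1{12}$. There is a finite family of admissible problems with affine scores, $d\le8T$ and $g^*=\rho(X)$, on which no learner guarantees a value below $\rho(X+V)$.*

*Proof.* The upper bound is Theorem 3.1 with $\delta=1/4$. For the lower bound, we adapt the familiar device of hiding signs in unobserved coordinates (see, e.g., [18]).

Give $\mathcal Y\times(0,1)$ the atomless probability measure $p_c\,du$. Partition it into $n=8T$ cells $C_1,\dots,C_n$ of equal probability, in decreasing order of the values of $V$. Let $s_j$ be the essential supremum of $V$ on $C_j$. After a change on a null set, $V\le s_j$ everywhere on $C_j$. Since $V\ge s_{j+1}$ almost everywhere on $C_j$,

$$\sum_js_j^2\le s_1^2+n\|V\|^2\le\frac{1+8}{144}=\frac1{16}.$$

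Hence the box $W=\prod_j[-2s_j,2s_j]$ has diameter at most $1$.

For $\boldsymbol\sigma\in\{\pm1\}^n$, let $\mathcal P_{\boldsymbol\sigma}$ draw $(y,u)$ from the above measure and set $x=(u,e)$, where $e=\sigma_j$ if $(y,u)\in C_j$. For $(y,u)\in C_j$, define

$$f(\mathbf w;z)=X_y(u)+2V_y(u)\Big(1-\frac{e\,w_j}{2s_j}\Big),$$

where the fraction is read as $0$ if $s_j=0$. This score is nonnegative, affine and $1$-Lipschitz in $\mathbf w$. It is always at least $X_y(u)$, with equality almost surely when $w_j=2s_j\sigma_j$ for all $j$. Thus each problem is admissible and has $g^*=\rho(X)$.

Suppose that a learner guarantees $v$ on all these problems. Draw $\boldsymbol\sigma$ uniformly at random, and set $\tau_j=\sigma_j\hat w_j/(2s_j)\in[-1,1]$. Conditionally on no example falling in $C_j$, the sign $\sigma_j$ is uniform and independent of $\hat{\mathbf w}$. Therefore $\mathbb E\tau_j\le T/n=1/8$. The event $\mathcal E=\{g(\hat{\mathbf w})\le v\}$ has probability at least $3/4$, so

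$$\bar\tau_j:=\mathbb E[\tau_j\mid\mathcal E]\le\frac{1/8+1/4}{3/4}=\frac12\qquad\text{for every }j.$$

Let $Z(\boldsymbol\tau)\in\mathcal S$ equal $X+2(1-\tau_j)V$ on $C_j$. By law invariance, $g(\hat{\mathbf w})=\rho(Z(\boldsymbol\tau))$. The set of $\boldsymbol\tau\in[-1,1]^n$ with $\rho(Z(\boldsymbol\tau))\le v$ is closed and convex, and it does not depend on $\boldsymbol\sigma$. It contains $\boldsymbol\tau$ on the event $\mathcal E$, and so it contains $\bar{\boldsymbol\tau}$. Since $Z(\bar{\boldsymbol\tau})\ge X+V$, monotonicity gives $v\ge\rho(X+V)$. □

The gap in Theorem 3.4 is a logarithmic factor in the radius $\lambda$. The next result removes the need to know $g^*$. It also turns the gap into a logarithmic factor in the excess risk when $\rho$ is convex and positively homogeneous.

**Corollary 3.5.** *Let $\rho$ be an objective, and consider admissible problems with known class proportions.*

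*(i) From $N+1$ successive runs of Algorithm 1, each on $T$ fresh examples, one obtains $\hat{\mathbf w}$ such that, with probability at least $1-(N+1)\delta$,*

$$g(\hat{\mathbf w})\le\omega_T\big(g^*+2^{-N}(\rho(\mathbf 1)-\rho(\mathbf 0)),\ 300\Lambda\big).$$

*(ii) Suppose that $\rho$ is also convex and positively homogeneous, and let $\Gamma_T=\sup\{\rho(V):V\in\mathcal S,\ \|V\|_T\le1\}$. For $T\ge2$, the smallest excess risk $g(\hat{\mathbf w})-g^*$ which can be guaranteed with probability $3/4$ from $T$ examples, in every dimension, lies between $\Gamma_T/12$ and $CK(\log T)^{3/2}\,\Gamma_T$. Here $C$ is an absolute constant.*

*Proof.* (i) Start with $[r_-,r_+]=[\rho(\mathbf 0),\rho(\mathbf 1)]$, which contains $g^*$, and keep the output of a run at level $r_+$. Then run the algorithm $N$ times at the current midpoint. After an accepted run, move $r_+$ to the midpoint and keep the new output. Otherwise, move $r_-$ to the midpoint. Suppose that the conclusions of Theorem 3.1 hold in all runs. Then $r_-\le g^*$ throughout, and the kept output has value at most $\omega_T(r_+,300\Lambda)$. The claim follows because $\omega_T$ is nondecreasing in $r$.

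(ii) The lower bound is Theorem 3.4 with $X=\mathbf 0$. For the upper bound, apply (i) with $N=\lceil\log_2T\rceil$, $\delta=1/(4N+4)$ and runs of length $T'=\lfloor T/(N+1)\rfloor$. Subadditivity and homogeneity give

$$\omega_{T'}(r,\lambda)\le r+\lambda\sqrt{T/T'}\,\Gamma_T,\qquad \rho(\mathbf 1)\le\sqrt T\,\Gamma_T.$$

It remains to note that $T/T'\le2(N+1)$ and $\Lambda=\mathcal O(K\log T)$. □

For convex Lipschitz objectives, the iterations can be made explicit (see the proof in Part D of the Appendix).

**Proposition 2.** *In the setting of Theorem 3.1, suppose that $\rho$ is convex and $H$-Lipschitz with respect to $\|\cdot\|$, that $T\ge\Lambda$, and that $r\le\rho(\mathbf 1)$. There is a variant of Algorithm 1 in which the projection onto $\mathcal Q_r$ is replaced by $\mathcal O(m)$ operations and one evaluation of $\rho$ and a subgradient at $\mathbf q_t$. Theorem 3.1 holds for this variant, with the bound in (ii) replaced by $g(\bar{\mathbf w})\le r+321H\Lambda/\sqrt T$.*

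## 4. Examples

We now evaluate $\omega_T$ for several objectives. In the first three examples, $h(s)=\ell(L(1-s))$ is as in (2.2). The upper bounds follow from Corollary 3.5 and the lower bounds from Theorem 3.4. Optimality always refers to the class of all admissible problems.

**AUC and two-way partial AUC.** For $\theta_+,\theta_-\in(0,1]$, the risk on the worst-ranked fractions of the two classes is

$$\rho(X)=\frac1{\theta_+\theta_-}\int_0^{\theta_+}\!\!\int_0^{\theta_-}h\big(X_+^\downarrow(u)+X_-^\downarrow(u')\big)\,du'\,du.$$

It is the maximum, over sets $A_\pm$ of measure $\theta_\pm$, of the average of $h(X_+(u)+X_-(u'))$ on $A_+\times A_-$. In particular, it is convex. Let

$$\kappa^2=\frac1{p_+\theta_+}+\frac1{p_-\theta_-}.$$

If $h$ is $\gamma$-Lipschitz, the Cauchy-Schwarz inequality shows that $\rho$ is $\gamma\kappa$-Lipschitz. The excess risk is therefore at most $\gamma\kappa/\sqrt T$ up to logarithms. For the full AUC, where $\theta_\pm=1$, the order $T^{-1/2}$ is already known [20].

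For the hinge loss we have $\gamma=L$, and the bound is sharp in all parameters. Let $c$ minimize $p_c\theta_c$, and assume that $Tp_c\theta_c\ge1$. Take $X_\pm=\frac12$, $V_{-c}=0$ and $V_c=\frac1{12}(Tp_c\theta_c)^{-1/2}\,\mathbb I_{(0,\theta_c)}$. Then $\rho(X+V)-\rho(X)\ge L\kappa/(17\sqrt T)$. For this loss, the evaluation in Proposition 2 amounts to merging two sorted lists. With linear scores on a ball, an iteration thus costs $\mathcal O(d+\sqrt T)$.

**Fast rates.** For the same objective with the squared hinge loss, the triangle inequality in $L^2(A_+\times A_-)$ shows that $\sqrt\rho$ is $L\kappa$-Lipschitz. Hence

$$\omega_T(r,\lambda)\le\big(\sqrt r+\lambda L\kappa/\sqrt T\big)^2.$$

When $g^*=0$, Algorithm 1 at level $r=0$ achieves the risk $L^2\kappa^2/T$ up to logarithms, with the same stepsize.

**The $p$-norm push.** For an exponent $s\ge2$, the criterion of [16], written as a norm, is

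$$\rho(X)=\Big[\int_0^1\Big(\int_0^1h\big(X_+(u)+X_-(u')\big)\,du\Big)^sdu'\Big]^{1/s}.$$

If $h$ is $\gamma$-Lipschitz, then $\rho(X+V)-\rho(X)\le\gamma(\|V_+\|_1+\|V_-\|_s)$. Consequently,

$$\omega_T(r,\lambda)\le r+\gamma\lambda\big((p_+T)^{-1/2}+(p_-T)^{-1/s}\big).$$

Both terms are necessary for the hinge loss when $L\ge1$ and $p_\pm T\ge1$. To see this, take $X_\pm=\frac12(1-1/L)$. The first term arises from the constant $V_+=\frac1{12}(p_+T)^{-1/2}$ with $V_-=0$. The second arises from $V_-=\frac1{12}\mathbb I_{(0,1/(p_-T))}$ with $V_+=0$.

**Spectral risks.** Let $K=1$ and $\rho(X)=\int_0^1\sigma X^\downarrow$, where $\sigma\ge0$ is nonincreasing and integrable, and possibly unbounded. Put

$$A=\int_0^{1/T}\sigma,\qquad B=\Big(\frac1T\int_{1/T}^1\sigma^2\Big)^{1/2}.$$

Splitting the integral at $1/T$ gives $\Gamma_T\le A+B$. The choice $V=\mathbb I_{(0,1/T)}$ gives $\Gamma_T\ge A$. If $B>A$, then $\sigma\le TA<TB$ on $(1/T,1)$, and the choice $V=\sigma\,\mathbb I_{(1/T,1)}/(TB)$ gives $\Gamma_T\ge B$. By Corollary 3.5(ii), the dimension-free minimax excess risk is $A+B$ up to logarithms, for every spectrum $\sigma$.

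## 5. Conclusion

We studied the stochastic optimization of monotone, quasi-convex and lower semicontinuous functionals of the distributions of bounded convex Lipschitz scores. Lorenz curves lead to a convex-concave formulation of each such problem which involves one example at a time. For every objective, the resulting one-pass algorithm matches the best dimension-free guarantee of any learner, up to a logarithmic factor in the radius in (2.3).

Several questions remain. We do not know whether the logarithmic gap in Theorem 3.4 can be removed, and we have not optimized the dependence on the number of classes. It is also unclear how far the $\mathcal O(\sqrt T)$ auxiliary variables can be reduced for a general objective. Finally, our argument uses the order of the real line, so vector-valued scores require a different approach.

## Appendix

### A. Proof of Lemma 2.1

Let $M$ be an upper bound for all components of $X$ and $Y$. The set $\mathcal C=\{Z\in\mathcal S:Z\le M\mathbf 1,\ \rho(Z)\le\rho(Y)\}$ is closed and convex in $L^2(0,1)^K$. If $X\notin\mathcal C$, there are $\sigma_c\in L^2(0,1)$ such that

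$$\sum_c\int\sigma_cX_c>\sup_{Z\in\mathcal C}\sum_c\int\sigma_cZ_c.$$

On an atomless space, every random variable is its quantile function evaluated at some uniform random variable [6, Appendix A.3]. Thus $\sigma_c=\sigma_c^\downarrow(\xi_c)$ with $\xi_c$ uniform on $(0,1)$. Let $Z_c=Y_c^\downarrow(\xi_c)\,\mathbb I_{[\sigma_c>0]}$. Law invariance and monotonicity give $Z\in\mathcal C$. On the other hand,

$$\int\sigma_cZ_c=\int(\sigma_c^\downarrow)_+Y_c^\downarrow\ge\int(\sigma_c^\downarrow)_+X_c^\downarrow\ge\int(\sigma_c)_+X_c\ge\int\sigma_cX_c.$$

The first inequality uses the hypothesis, since $(\sigma_c^\downarrow)_+$ is a nonnegative mixture of the indicators $\mathbb I_{(0,u)}$. The second is the Hardy-Littlewood rearrangement inequality. Summing over $c$ gives a contradiction. □

### B. Proofs of Lemmas 3.2 and 3.3

For Lemma 3.2(a), sum the inequalities

$$\|\xi_{t+1}-\xi\|^2\le\|\xi_t-\xi\|^2-2\eta\langle G_t,\xi_t-\xi\rangle+\eta^2\|G_t\|^2.$$

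For Lemma 3.2(b), let $Z_t=\sum_j\xi_{t,j}e^{-\eta G_{t,j}}$. Then

$$\sum_t\log Z_t=\log\Big(\frac1n\sum_je^{-\eta\sum_tG_{t,j}}\Big)\ge-\log n-\eta\sum_t\langle G_t,\xi\rangle.$$

Hoeffding's lemma gives $\log Z_t\le-\eta\langle G_t,\xi_t\rangle+\frac{\eta^2}2\|G_t\|_\infty^2$. For the second form, use instead $e^s\le1+s+s^2$ for $s\le1$.

The last inequality also gives $\mathbb E_te^{Y_t/4}\le\exp(\frac14\mathbb E_tY_t+\frac1{16}\mathbb E_tY_t^2)$. Hence

$$\mathbb E\exp\Big(\frac14\sum_t\big(Y_t-\mathbb E_tY_t-\tfrac14\mathbb E_tY_t^2\big)\Big)\le1,$$

and Lemma 3.3 follows from Markov's inequality. □

### C. Unknown class proportions

Let $N_c$ be the number of labels equal to $c$ among $T$ preliminary examples, and set $m_c=\lceil(2N_c/\Lambda+2)^{1/2}\rceil$. We have $\mathbb Ee^{\pm N_c}\le\exp((e^{\pm1}-1)p_cT)$. By Markov's inequality, with probability at least $1-2Ke^{-\Lambda}\ge1-\delta$,

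$$\mu_c/2-1\le N_c/\Lambda\le2\mu_c+1\qquad\text{for all }c.$$

On this event, $\mu_c\le2N_c/\Lambda+2\le m_c^2\le4(2N_c/\Lambda+2)\le16(\mu_c+1)$, which is (3.1). □

### D. Proof of Proposition 2

Drop the condition $\rho(\mathbf q)\le r$ from the definition of $\mathcal Q_r$. The projection then becomes a weighted isotonic regression followed by clipping to $[0,1]$, which takes $\mathcal O(m)$ operations. Add one index $i=0$ to the dual variable, to the sum defining $\mathbf G_t$ and to the acceptance test, with

$$F_0(\mathbf v;z)=\sqrt{\Lambda/T}\ \frac{\rho(\mathbf q)-r}{H},\qquad U_0=\Lambda/T\le1,\qquad E_0=0.$$

Use subgradients of $\rho$ whose norm $|\cdot|$ is at most $H$. These exist because $\|\cdot\|\le|\cdot|$. Since $|\rho(\mathbf q)-r|\le\rho(\mathbf 1)-\rho(\mathbf 0)\le H$, we have $F_0^2\le U_0$ and $|\partial_{\mathbf q}F_0|^2\le U_0$. Moreover, $F_0(\mathbf v^*;z)\le0$ when $g^*\le r$.

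Steps 1 and 2 in the proof of Theorem 3.1 therefore remain valid. The equality in (3.4) becomes an inequality in the required direction, and $\log m$ becomes $\log(m+1)$, as allowed for in (3.2). Steps 3 and 4 use only the original indices and again give $g(\bar{\mathbf w})\le\rho(\bar{\mathbf q}+V)$ with $\|V\|\le300\Lambda/\sqrt T$. Finally, acceptance at the index $0$ and convexity give $\rho(\bar{\mathbf q})\le r+21H\sqrt{\Lambda/T}$. Since $\Lambda\ge1$, the result follows. □
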